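# Learning sums of product functions from point queries via support inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many point evaluations are needed to learn, with uniform error $\varepsilon$, a function $f(x)=\sum_{j=1}^R\prod_{i=1}^d\varphi_{ij}(x_i)$ on $[0,1]^d$. The unknown factors are bounded by $1$, and their $r$-th derivatives are bounded by $M$. The tractability of this problem was previously understood only for $R=1$. We determine the logarithm of the randomized query complexity up to constant factors, jointly in $d$, $R$ and $\varepsilon$, for every $(r,M)\ne(1,1)$. For $M\le r!$ the complexity is polynomial in all three parameters. For $r!<M<2^rr!$ it is $(ed/k)^{\Theta(k)}$ times a polynomial, where $k=\min\{d,R+\log(1/\varepsilon)\}$. For larger $M$ it is exponential in $d$. For each fixed rank we classify all pairs $(r,M)$, and deterministic non-adaptive queries suffice. The main tool is a dimension-free lower bound on the measure of the set where a sum of smooth products is nonzero.

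## 1. Introduction

Functions of many variables are often modelled as short sums of products of univariate functions,
$$f(x)=\sum_{j=1}^R\prod_{i=1}^d\varphi_{ij}(x_i),\qquad x\in[0,1]^d. \tag{1.1}$$
This is the non-parametric version of a tensor of rank $R$. It covers mixtures of product densities, separated regression models [4] and shallow sum-product networks [5]. When $f$ is the output of a simulator or of another black box, one wants to reconstruct it from as few evaluations as possible.

The least number of evaluations that guarantees uniform error $\varepsilon$ is the *information complexity* $n$ of the problem. The problem is *polynomially tractable* if $\log n=O(\log(d/\varepsilon))$, and *quasi-polynomially tractable* if $\log n=O(\log(ed)\log(e/\varepsilon))$. It suffers from the *curse of dimensionality* if $n$ is exponential in $d$ for some fixed $\varepsilon$.

Although (1.1) involves only $dR$ univariate functions, it need not be tractable. A smooth factor can vanish on an interval, so $f$ can be large at one point and zero on almost all of the cube. For a single product, the zeros of $f$ can be read off the factors. For $R\ge2$, zeros also arise by cancellation, and a term that is negligible in the uniform norm can cancel an important term at the points we query.

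**Previous work.** The literature contains uniform guarantees for rank one and weaker kinds of guarantee for higher rank.

Bachmayr, Dahmen, DeVore and Grasedyck [2] introduced the rank-one problem, with $\|\varphi\|_\infty\le1$ and $\|\varphi^{(r)}\|_\infty\le M$ for every factor. They obtained the optimal order of convergence, with a constant that grows rapidly in $d$. Novak and Rudolf [13] showed that randomized algorithms suffer from the curse exactly when $M\ge2^rr!$. Krieg and Rudolf [9] classified the deterministic problem. It is polynomially tractable if and only if $M\le r!$, and quasi-polynomially tractable if and only if $M<2^rr!$. These algorithms find one point where $f\ne0$ and then sample the coordinate lines through it, which determines $f$ only when $R=1$.

For higher rank, Beimel et al. [3] learn multiplicity automata over a finite alphabet from membership and equivalence queries. If random tests replace the equivalence queries, the hypothesis is correct at most points, but its uniform error is not controlled. Cross approximation [14] reconstructs a low-rank tensor once suitable fibres have been found. Identifiability from point evaluations is known for factors in given finite-dimensional spaces [7]. To our knowledge, the tractability of uniformly learning (1.1) was open for every $R\ge2$ when $M<2^rr!$.

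**Our contributions.** We resolve this question and determine the dependence on the rank.

First, we prove that the classification of [9] holds for every fixed rank. The upper bounds use a fixed set of query points, whereas the tractable rank-one algorithms of [9, 13] are adaptive.

Second, for $M\le r!$ and $(r,M)\ne(1,1)$, we give a randomized algorithm with $(dR/\varepsilon)^{O(1)}$ queries. It rests on a support inequality that holds whatever the cancellations. For example, if $r\ge2$ and $X$ has independent $\mathrm{Beta}(2,2)$ coordinates, then in every dimension
$$\mathbb P\big(f(X)\ne0\big)\ \ge\ \|f\|_\infty^3/R^9 .$$

Third, for $r!<M<2^rr!$, we prove matching upper and lower bounds in which $R$ and $\log(1/\varepsilon)$ play the same role. Thus $d^{\Theta(R)}$ queries are needed at small fixed accuracy when $R\le\sqrt d$. If the rank is proportional to $d$, the threshold for the curse of dimensionality moves from $2^rr!$ down to $r!$.

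At the single pair $(r,M)=(1,1)$ we prove polynomial tractability for each fixed rank, but we do not determine the dependence on $R$. All results concern the number of queries. We make no claim about running time.

**Notation.** We write $u\circ v$ for the entrywise product of vectors, $\|w\|_0$ for the number of nonzero entries, and $\|w\|_p=(\sum_j|w_j|^p)^{1/p}$, also for $p<1$. Logarithms are natural. The positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $r$ and $M$. Their values may change between occurrences.

## 2. Setup and Assumptions

**Problem statement.** Fix an integer $r\ge1$ and a real $M>0$. Let $\mathcal W$ be the set of $\varphi\in C^{r-1}[0,1]$ such that $\|\varphi\|_\infty\le1$ and $\varphi^{(r-1)}$ is $M$-Lipschitz. Let $\mathcal F_{d,R}$ be the set of functions (1.1) with all factors in $\mathcal W$.

An algorithm evaluates $f$ at adaptively chosen points and returns a function $\hat f$. We denote by $n^{\rm ran}(\varepsilon,d,R)$ the least $n$ for which a randomized algorithm with at most $n$ queries satisfies
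$$\mathbb P\big(\|f-\hat f\|_\infty\le\varepsilon\big)\ge2/3\qquad\text{for all }f\in\mathcal F_{d,R}.$$
The deterministic counterpart is $n^{\rm det}\ge n^{\rm ran}$. Throughout, $0<\varepsilon\le1/3$ and
$$k=\min\{d,\ R+\log(1/\varepsilon)\}.$$

**Assumptions.** As in [2, 9, 13], the oracle returns exact values. We impose no positivity, genericity or conditioning assumption on the factors.

We use two standard facts about $\mathcal W$ (see [6]). Its members share a Lipschitz constant $L=L(r,M)\ge1$, so
$$|f(x)-f(x')|\le RL\|x-x'\|_1\qquad(f\in\mathcal F_{d,R}). \tag{2.1}$$
Also, if $\varphi\in\mathcal W$ has distinct zeros $t_1,\dots,t_r$, the remainder formula for polynomial interpolation gives
$$|\varphi(t)|\le\frac M{r!}\prod_{l=1}^r|t-t_l|. \tag{2.2}$$

## 3. Oracle-based Learning of Sums of Products

In this section we express the query answers as entries of low-rank matrices, fix a sampling distribution, and state two learning schemes.

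### 3.1. The observation model

Fix a representation (1.1) and put $\gamma_i(t)=(\varphi_{ij}(t))_{j\le R}$. For $0\le i\le d$ and $w\in\mathbb R^R$, define
$$F_i[w](x_{i+1},\dots,x_d)=\sum_{j=1}^Rw_j\prod_{l>i}\varphi_{lj}(x_l).$$
Thus $f=F_0[\mathbf 1]$ and $F_{i-1}[w](t,y)=F_i[w\circ\gamma_i(t)](y)$.

For a prefix $a\in[0,1]^i$, write $\gamma(a)=\gamma_1(a_1)\circ\dots\circ\gamma_i(a_i)$, with $\gamma(\emptyset)=\mathbf 1$. Then $f(a,y)=F_i[\gamma(a)](y)$. Hence the matrix of values of $f$, with rows indexed by prefixes $a$ and columns by suffixes $y$, has rank at most $R$.

Given a probability measure $\mu$ on $[0,1]$, let
$$Z_i(w)=\mu^{\otimes(d-i)}\{y:F_i[w](y)\ne0\}.$$
Then
$$Z_{i-1}(w)=\int Z_i(w\circ\gamma_i(t))\,d\mu(t),\qquad Z_d(w)=\mathbf 1\Big\{\sum_jw_j\ne0\Big\}. \tag{3.1}$$
Multiplying $w$ by a nonzero scalar does not change $Z_i(w)$, and
$$Z_i(w)\le Z_i(u)+Z_i(v)\qquad\text{for }w\in\operatorname{span}(u,v). \tag{3.2}$$

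### 3.2. Sampling

Both schemes use a grid $\Gamma=\{1/N,2/N,\dots,1\}$. When $M\le r!$ and $(r,M)\ne(1,1)$, we also use a measure $\mu_*$ on $[0,1]$ with density $\rho$, and a number $\vartheta\in(0,1)$:
$$\rho(t)=1,\quad\vartheta=M\quad\text{if }r=1;\qquad\qquad\rho(t)=6t(1-t),\quad\vartheta=\tfrac12\quad\text{if }r\ge2.$$
In this range we fix exponents $p$ and $q_*$ with
$$p=\frac{1-\vartheta}{1+\vartheta},\qquad q_*\ge1,\qquad\vartheta^{-q_*}\ge1+2q_*. \tag{3.3}$$
For $r\ge2$ we have $p=1/3$ and may take $q_*=3$.

### 3.3. The learning schemes

The first scheme is non-adaptive. Its query set $\mathcal X\subset\Gamma^d$ is chosen in Appendix F.

**Algorithm 1** (consistent fitting).

1. Evaluate $f$ on $\mathcal X$.
2. Return any $\hat f\in\mathcal F_{d,R}$ that agrees with $f$ on $\mathcal X$.

The second scheme observes the matrices of Section 3.1 on random columns. Random queries are used in a similar way in [17] to capture a low-rank matrix attached to a multi-ridge function. The repair step follows the treatment of counterexamples in [3]. The maximal-volume bases are barycentric spanners [1], which are applied to prefixes of sequences in [10].

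For a finite set $J_i$ of suffixes and $a\in\Gamma^i$, write $\operatorname{row}(a)=(f(a,y))_{y\in J_i}$.

**Algorithm 2** (verified cross interpolation).

1. For $1\le i<d$, let $J_i$ consist of $m$ independent draws from $\mu_*^{\otimes(d-i)}$. Let $J_d=\{\emptyset\}$.
2. Set $I_0=\{\emptyset\}$ and $c_{0,\emptyset}=1$. For $i=1,\dots,d$:
   - (a) Query $\operatorname{row}(a,t)$ for all $a\in I_{i-1}$ and $t\in\Gamma$. For every $x\in\Gamma^i$, define the predicted row
     $$P_i(x)=\sum_{a\in I_{i-1}}c_{i-1,a}(x_{<i})\operatorname{row}(a,x_i).$$
   - (b) Choose $I_i\subset\Gamma^i$ so that $(P_i(b))_{b\in I_i}$ has maximal volume among the bases of the span of the predicted rows that consist of predicted rows. Define the coefficients $c_{i,b}$ by $P_i(x)=\sum_{b\in I_i}c_{i,b}(x)P_i(b)$.
   - (c) Query $\operatorname{row}(b)$ for all $b\in I_i$. If $f(b,y)\ne P_i(b)(y)$ for some $b\in I_i$ and $y\in J_i$, take one such pair, add $(b_{l+1},\dots,b_i,y)$ to $J_l$ for every $1\le l<i$, and restart Step 2.
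3. Return $\hat f(x)=P_d(\bar x)$, where $\bar x$ is a nearest point of $\Gamma^d$.

The predicted rows lie in a space of dimension at most $R$, so $|I_i|\le R$. Cramer's rule gives $|c_{i,b}(x)|\le1$. If all predicted rows vanish, $I_i$ is empty.

## 4. Analysis of the Learning Schemes

Both schemes require that a sum of products which is rarely nonzero be uniformly small. We prove one inequality of this kind for $\mu_*$ and another for measures on the grid.

### 4.1. A dimension-free support inequality

We argue one coordinate at a time, replacing a coordinate of a point where $f$ is large by a random value. Even a constant loss per coordinate would give an exponential bound. The first lemma, proved in Appendix A, lets us use derivatives at the random value at no cost.

**Lemma 1.** *Let $v:[0,1]\to\mathbb R^R$ have a Lipschitz $(r-1)$-th derivative. For Lebesgue-almost every $t$,*
$$Z_i(u)\le Z_i(v(t))\qquad\text{for all }u\in\operatorname{span}\big(v(t),v'(t),\dots,v^{(r)}(t)\big).$$

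We combine values and derivatives with a random coefficient whose fractional moments are exactly linear. It is constructed in Appendix B.

**Lemma 2.** *Let $0<p<1$ and $\omega=2/(1+p)$. There is a random variable $V$ with the following properties.*

*(a) For every $u\le\omega$, we have $\mathbb E|1-uV|^p\le1-pu$.*

*(b) If $u<1$, $|a|\le1$ and $|a-b|\le1-u$, then $\mathbb E|a-bV|^p\le1-pu$.*

These lemmas give an induction step with no loss. The proof is in Appendix C.

**Proposition 1.** *Let $M\le r!$, $(r,M)\ne(1,1)$ and $\mu=\mu_*$. For all $0\le i\le d$ and $w\ne0$,*
$$Z_i(w)\ge\left(\frac{\|F_i[w]\|_\infty}{\|w\|_p}\right)^{q_*}.$$

Taking $i=0$ and $w=\mathbf 1$ gives the inequality displayed in the introduction. In particular, the number of queries needed to distinguish $f=0$ from $\|f\|_\infty\ge\varepsilon$ is bounded independently of $d$.

### 4.2. Support inequalities on a grid

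Let $\mathsf U$ be the uniform distribution on $\Gamma$. The following univariate estimates are grid versions of the arguments in [9, 13]. They are proved in Appendix D.

**Lemma 3.** *Let $N\ge C_0d^2$ with $C_0=C_0(r,M)$ sufficiently large. For $\varphi\in\mathcal W$, write $a=\max_\Gamma|\varphi|$.*

*(a) For every $M$, we have $\mathsf U(\varphi\ne0)\ge ca$.*

*(b) If $M\le r!$, then $\mathsf U(\varphi\ne0)\ge(1-\frac1{2d})a^2$.*

*(c) If $M<2^rr!$ and $\frac1{2d}\le\nu\le\frac12$, there are a probability measure $\mu\ge\nu\mathsf U$ on $\Gamma$ and an exponent $2\le q\le C\log(1/\nu)$ such that $\mu(\varphi\ne0)\ge(1-\nu)^2a^q$ for all $\varphi\in\mathcal W$.*

The next proposition, proved in Appendix E, lifts any such estimate to rank $R$. In each coordinate, either the terms behave like a single factor or one term can be eliminated. Eliminating terms one at a time is a familiar device in identity testing for depth-three circuits [8]. Here it must be done while controlling the size of the remaining terms.

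**Proposition 2.** *Let $f\in\mathcal F_{d,R}$ and $A=\max_{\Gamma^d}|f|$.*

*(a) We have $\mathsf U^{\otimes d}(f\ne0)\ge(1+2L)^{-d}A/R$.*

*(b) Let $\nu,\beta_0\in(0,1]$ and $q\ge2$. Let $\mu\ge\nu\mathsf U$ be a probability measure on $\Gamma$ such that $\mu(\varphi\ne0)\ge\beta_0\max_\Gamma|\varphi|^q$ for all $\varphi\in\mathcal W$. Then, for every $\theta\in(0,\frac12]$,*
$$\mu^{\otimes d}(f\ne0)\ge\big(\beta_0(1-\theta)^q\big)^d\,D^{-R}\,(A/R)^q,\qquad D=\frac{4^{q+1}L^2}{\nu^2\theta^2}.$$

### 4.3. Uniform approximation of $f$

We can now bound the cost of both algorithms. The proof is in Appendix F.

**Theorem 1** (Approximation theorem).

*(a) Let $M\le r!$, $(r,M)\ne(1,1)$ and $0<\delta\le1/3$. For suitable $N$ and $m$, Algorithm 2 makes at most $(dR/\varepsilon)^C\log(1/\delta)$ queries. For each $f\in\mathcal F_{d,R}$, it achieves $\|f-\hat f\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

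*(b) There is a set $\mathcal X$ of at most $(dR/\varepsilon)^Ce^{CQ}$ points for which Algorithm 1 achieves $\|f-\hat f\|_\infty\le\varepsilon$ for all $f\in\mathcal F_{d,R}$. One may take*
$$Q=R\log(2d)\ \text{ if }M\le r!,\qquad Q=k\log(ed/k)\ \text{ if }M<2^rr!,\qquad Q=d\ \text{ for every }M.$$

**Remark 1.** High precision is necessary even for $R=1$. Let $c_0=\min\{1,M\}$ and $f(x)=\exp(-c_0\sum_i\tilde x_i)$, where each $\tilde x_i$ is $x_i$ or $1-x_i$ according to a fair coin. Then $\|f\|_\infty=1$. By Hoeffding's inequality, $f(x)\le e^{-c_0d/4}$ with probability at least $1-e^{-d/8}$ at each fixed $x$. An oracle that may err by $e^{-c_0d/4}$ can therefore answer zero for exponentially many queries.

## 5. Information Complexity of Learning Sums of Products

We now show that the form of these upper bounds cannot be improved. Part (c) below is due to Novak and Rudolf [13]. The dependence on $\varepsilon$ in part (b) uses rank-one functions of the kind in [9]. The dependence on $R$ is new and relies on cancellation. Appendix G contains the proof of all three parts.

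**Proposition 3.** *There is $\varepsilon_0=\varepsilon_0(r,M)>0$ such that the following hold for all $d,R\ge1$ and $\varepsilon\le\varepsilon_0$.*

*(a) For every $M$, we have $\log n^{\rm ran}\ge c\log(dR/\varepsilon)$.*

*(b) If $M>r!$, then $\log n^{\rm ran}\ge ck\log(ed/k)$.*

*(c) If $M\ge2^rr!$, then $\log n^{\rm ran}\ge cd$.*

Theorem 1 and Proposition 3 together give our main result.

**Theorem 2.** *Let $(r,M)\ne(1,1)$. Uniformly in $d\ge1$, $R\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\log n^{\rm ran}(\varepsilon,d,R)\ \asymp\ \log\frac{dR}\varepsilon+\begin{cases}0,&M\le r!,\\ k\log(ed/k),&r!<M<2^rr!,\\ d,&M\ge2^rr!.\end{cases}$$
*In the last two cases the same estimate holds for $n^{\rm det}$.*

For fixed rank, Theorem 1(b) supplies the upper bounds and no pair $(r,M)$ is excluded. Polynomial tractability fails for $M>r!$ by Proposition 3(b) with $\varepsilon=1/d$.

**Corollary 1.** *Fix any $R\ge1$. For deterministic and for randomized algorithms, learning $\mathcal F_{d,R}$ is polynomially tractable if and only if $M\le r!$. It is quasi-polynomially tractable if and only if $M<2^rr!$, and otherwise it suffers from the curse of dimensionality. The positive statements hold with non-adaptive queries.*

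| | $R=1$ [9, 13] | Any fixed $R$ | $R=d$, randomized |
|---|---|---|---|
| $M\le r!$ | polynomial | polynomial | polynomial, if $(r,M)\ne(1,1)$ |
| $r!<M<2^rr!$ | quasi-polynomial | quasi-polynomial | curse |
| $M\ge2^rr!$ | curse | curse | curse |

*Table 1. Tractability of uniform learning from point queries.*

## 6. Conclusions

We have extended the tractability theory of product functions to their sums. Both rank-one thresholds persist at every fixed rank. When the rank grows, the value $M=r!$ separates polynomial complexity from complexity exponential in $\min\{d,R\}$.

Three questions remain open. The first is the dependence on $R$ at $(r,M)=(1,1)$, where the exponent $p$ in (3.3) becomes zero. The second is whether deterministic algorithms can be polynomial in $R$ for $M\le r!$. The third is whether the running time can be made polynomial, since Step 2(b) of Algorithm 2 searches over exponentially many predicted rows.

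## Appendix A. Proof of Lemma 1

Fix a suffix $y$ and let $\psi(t)=F_i[v(t)](y)$. The derivative of a Lipschitz function vanishes almost everywhere on the zero set of that function. Applying this to $\psi,\psi',\dots,\psi^{(r-1)}$ shows that, for almost every $t$,
$$F_i[v(t)](y)=0\quad\Longrightarrow\quad F_i[v^{(l)}(t)](y)=0\ \text{ for }l=0,\dots,r.$$
By Fubini's theorem, for almost every $t$ this implication holds for $\mu^{\otimes(d-i)}$-almost every $y$. The lemma follows because $F_i[u]$ is linear in $u$. ∎

## Appendix B. Proof of Lemma 2

Let $\chi(x)=(x(1-x))^{-(1+p)/2}$. For $v\in[0,1]$, define
$$I(v)=\int_0^1|x-v|^p\chi(x)\,dx,\qquad J(v)=\int_0^1|x-v|^p\,x\,\chi(x)\,dx.$$
The function $I$ is constant. This is classical [15], and we recall the verification. The substitution $x=vy/(1-v+vy)$ gives
$$\int_0^1\operatorname{sgn}(x-v)|x-v|^{p-1}\chi(x)\,dx=(v(1-v))^{\frac{p-1}2}\int_0^\infty\operatorname{sgn}(y-1)|y-1|^{p-1}y^{-\frac{1+p}2}\,dy.$$
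The last integral converges absolutely and changes sign under $y\mapsto1/y$, so it is zero. The prefactor is integrable in $v$. Integrating in $v$ and applying Fubini's theorem shows that $I(v)=I(0)$.

Next, $J(v)=vI(0)+\int_0^1|x-v|^p(x-v)\chi(x)\,dx$. Hence
$$J'(v)=I(0)-(1+p)I(0)=-pI(0).$$
Both $I(0)$ and $J(0)$ are Beta integrals, and $I(0)/J(0)=2/(1+p)=\omega$.

Let $X$ have density $x^{1+p}\chi(x)/J(0)$ on $(0,1)$, and set $V=1/(\omega X)$. Then $V\ge1/\omega$, $\mathbb EV=1$, and
$$\mathbb E|1-uV|^p=\frac{J(u/\omega)}{J(0)}=1-pu\qquad(0\le u\le\omega). \tag{B.1}$$

*(a)* It remains to treat $u<0$. Jensen's inequality gives $\mathbb E(1-uV)^p\le(1-u)^p\le1-pu$.

*(b)* By symmetry assume $a\ge0$. If $a-bV$ does not change sign, Jensen's inequality gives
$$\mathbb E|a-bV|^p\le|a-b|^p\le(1-u)^p\le1-pu.$$
Otherwise $a>0$ and $u'=b/a\in(0,\omega)$. By (B.1), the expectation equals $a^p(1-pu')$. This is at most $1-pu$ if $u'\ge u$.

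If $0<u'<u<1$, then $a(1-u')=a-b\le1-u$. The function $s\mapsto(1-ps)(1-s)^{-p}$ increases on $[0,1)$, because its logarithmic derivative is $\frac p{1-s}-\frac p{1-ps}\ge0$. Therefore
$$a^p(1-pu')\le(1-u)^p\,\frac{1-pu'}{(1-u')^p}\le1-pu.\qquad∎$$

## Appendix C. Proof of Proposition 1

Write $q=q_*$. The class $\mathcal W$ grows with $M$, so for $r\ge2$ we may take $M=r!$. Fix $x\in[0,1]^d$. We prove by downward induction on $i$ that
$$Z_i(w)\ge\big(|F_i[w](x_{>i})|/\|w\|_p\big)^q\qquad\text{for all }w\ne0. \tag{C.1}$$
For $i=d$ this follows from (3.1) and $|\sum_jw_j|\le\|w\|_p$.

Assume (C.1) at level $i$. Fix $w$ with $A=F_{i-1}[w](x_{\ge i})\ne0$, since the case $A=0$ is trivial. From now on $j$ ranges over the support of $w$. Put
$$\xi=x_i,\qquad\pi_j=\frac{|w_j|^p}{\|w\|_p^p},\qquad\zeta(t)=\Big(\frac{\|w\|_p}{|A|}\Big)^qZ_i(w\circ\gamma_i(t)).$$
By (3.1), we must show that $\int_0^1\zeta\rho\ge1$. Let $T(t)=\int_t^1\rho$. We will prove
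$$\int_\xi^1\zeta\rho\ge T(\xi). \tag{C.2}$$
The class $\mathcal W$ and the density $\rho$ are invariant under $t\mapsto1-t$. The same argument therefore gives $\int_0^\xi\zeta\rho\ge1-T(\xi)$, and the two bounds complete the induction. We may assume $\xi<1$.

**Step 1: admissible vectors.** Let
$$h_j(t)=\sum_{l=0}^{r-1}\varphi_{ij}^{(l)}(t)\frac{(\xi-t)^l}{l!},\qquad g(t)=\frac{F_i[w\circ h(t)](x_{>i})}A.$$
These functions are Lipschitz, $g$ is a linear combination of the $h_j$, and $g(\xi)=1$. Moreover $|h_j(\xi)|\le1$ and, almost everywhere,
$$h_j'(t)=\varphi_{ij}^{(r)}(t)\frac{(\xi-t)^{r-1}}{(r-1)!}.$$

Call $z$ *admissible at $t$* if $z=\alpha h(t)+\alpha'h'(t)$ for scalars with $\alpha g(t)+\alpha'g'(t)=1$. In that case $F_i[w\circ z](x_{>i})=A$, so $w\circ z\ne0$. Also, $w\circ z$ lies in the span of the derivatives of $w\circ\gamma_i$ at $t$ of orders $0,\dots,r$. Lemma 1 and (C.1) give, for almost every $t$ and every admissible $z$,
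$$\zeta(t)\ge\Big(\sum_j\pi_j|z_j|^p\Big)^{-q/p}. \tag{C.3}$$

**Step 2: an envelope.** Let $B(t)=1-M(t-\xi)^r/r!$, which is positive on $[\xi,1)$. On $(\xi,1)$ define
$$\kappa=-B'/B,\qquad\sigma=T/\rho.$$
Then $|h_j'|\le-B'=\kappa B$. We claim that
$$\sigma\kappa\le\vartheta. \tag{C.4}$$
For $r=1$ this reads $(1-t)M/(1-M(t-\xi))\le M$, which holds.

For $r\ge2$ we have $\sigma=(1-t)(1+2t)/(6t)$. The function $s\mapsto rs^{r-1}/(1-s^r)$ is increasing, so
$$(1-t)\kappa\le\frac r{1+t^{-1}+\dots+t^{-(r-1)}}\le\frac{2t}{1+t}.$$
Thus $\sigma\kappa\le\frac{1+2t}{3(1+t)}\le\frac12$, which proves (C.4).

**Step 3: a comparison function.** Let $t_0$ be the first zero of $g$ in $(\xi,1]$, or $t_0=1$ if there is none. On $[\xi,t_0)$ set
$$H_j=\max\{|h_j|,B\},\qquad S=\sum_j\pi_j(H_j/g)^p,\qquad U=T\,S^{-q/p}.$$
The function $U$ is locally Lipschitz. Since $H_j(\xi)=g(\xi)=1$, we have $U(\xi)=T(\xi)$.

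We also have $U(t)\to0$ as $t\uparrow t_0$. If $t_0<1$, then $g\to0$ while $H_j\ge B(t_0)>0$, so $S\to\infty$. If $t_0=1$, then $T\to0$, and $S$ is bounded away from zero because $g$ is at most a constant times $\max_jH_j$ and all $\pi_j$ are positive.

For almost every $t\in(\xi,t_0)$, define
$$s=-\sigma g'/g,\qquad u_j=\sigma H_j'/H_j+s,\qquad\bar u=\frac1S\sum_j\pi_j(H_j/g)^pu_j.$$
Since $|H_j'|\le\kappa B\le\kappa H_j$, inequality (C.4) gives $u_j\le\vartheta+s$, and hence $\bar u\le\vartheta+s$. Differentiation gives
$$-U'=\rho\,S^{-q/p}(1+q\bar u).$$
Thus (C.2) follows by integration once we show that, almost everywhere on $(\xi,t_0)$,
$$\zeta\ge S^{-q/p}(1+q\bar u). \tag{C.5}$$

**Step 4: proof of (C.5) when $s\ge1$.** The vector $z=h'/g'$ is admissible, and
$$|z_j|\le\frac{\kappa H_j}{|g'|}\le\frac\vartheta s\cdot\frac{H_j}g.$$
By (C.3) and (3.3),
$$S^{q/p}\zeta\ge(s/\vartheta)^q\ge s(1+2q)\ge1+2qs\ge1+q\bar u.$$

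**Step 5: proof of (C.5) when $s<1$.** Take $V$ from Lemma 2, and note that $\omega=1+\vartheta$ by (3.3). Every realization of
$$z=\frac{h-V(\sigma h'+sh)}g$$
is admissible, because $\sigma g'+sg=0$. We claim that
$$\mathbb E|z_j|^p\le(H_j/g)^p(1-pu_j). \tag{C.6}$$

If $|h_j(t)|>B(t)$, then $H_j'/H_j=h_j'/h_j$ and $z_j=(h_j/g)(1-u_jV)$. Since $u_j\le\vartheta+s\le\omega$, Lemma 2(a) gives (C.6).

On the set where $|h_j|\le B$, we have $H_j=B$, and $H_j'=B'$ almost everywhere. There $u_j=s-\sigma\kappa<1$. Write $z_j=(B/g)(a-bV)$, with $a=h_j/B$ and $b=(\sigma h_j'+sh_j)/B$. Then $|a|\le1$ and
$$|a-b|=\big|(1-s)a-\sigma h_j'/B\big|\le1-s+\sigma\kappa=1-u_j.$$
Lemma 2(b) now gives (C.6).

Summing (C.6) with weights $\pi_j$ shows that some admissible $z$ satisfies
$$0<\sum_j\pi_j|z_j|^p\le S(1-p\bar u).$$
By (C.3) and convexity, $S^{q/p}\zeta\ge(1-p\bar u)^{-q/p}\ge1+q\bar u$. This proves (C.5). Taking the supremum over $x$ in (C.1) finishes the proof. ∎

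## Appendix D. Proof of Lemma 3

Assume $a>0$, and take $C_0\ge4r^2$. Let $s\ge1$ be the number of grid points where $\varphi\ne0$. If $\varphi$ has fewer than $r$ zeros on $\Gamma$, then $s/N\ge1-\frac1{2d}$, and (a) and (b) hold.

Otherwise there are $r$ zeros within $s+r-1$ grid steps of a point where $|\varphi|=a$. By (2.2),
$$a\le\frac M{r!}\Big(\frac{s+r-1}N\Big)^r.$$
Since $s+r-1\le rs$ and $a^{1/r}\ge a$, part (a) follows.

If $M\le r!$, the same bound gives $s/N\ge\max\{1/N,\,a-r/N\}$. When $a\le N^{-1/2}$, the first term is at least $a^2$. When $a>N^{-1/2}$, the second is at least $(1-r/\sqrt N)a\ge(1-\frac1{2d})a^2$. This proves (b).

For (c), choose $\tau\in(0,\frac12)$ and $a_0\in(0,1)$ with $M(\frac12+\tau)^r/r!\le a_0$. Let $\Gamma_0=\Gamma\cap[\frac12-\tau,\frac12+\tau]$. For large $C_0$ we have $|\Gamma_0|\ge2rd\ge r/\nu$. Set
$$\mu=(1-\nu)\,\mathrm{Unif}(\Gamma_0)+\nu\mathsf U.$$
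If $a>a_0$, then (2.2) shows that $\varphi$ has fewer than $r$ zeros in $\Gamma_0$. Hence $\mu(\varphi\ne0)\ge(1-\nu)^2$.

If $a\le a_0$, part (a) gives $\mu(\varphi\ne0)\ge c\nu a$. This is at least $a^q$ when $a_0^{q-1}\le c\nu$, which holds for some $2\le q\le C\log(1/\nu)$. ∎

## Appendix E. Proof of Proposition 2

For part (a), set $\mu=\mathsf U$, $q=1$, $D=1$ and $\beta=(1+2L)^{-1}$. For part (b), set $\beta=\beta_0(1-\theta)^q$. Fix $x\in\Gamma^d$ with $|f(x)|=A$. In both cases we prove by downward induction that
$$Z_i(w)\ge\beta^{d-i}\Psi_i(w),\qquad\Psi_i(w)=\frac{|F_i[w](x_{>i})|^q}{(R\|w\|_\infty)^q\,D^{\|w\|_0}},\qquad w\ne0.$$
The case $i=0$, $w=\mathbf 1$ is the proposition. The case $i=d$ follows from (3.1).

Assume the claim at level $i$, and fix $w$ with $\Psi_{i-1}(w)>0$. Restrict all vectors to the support of $w$, and abbreviate $\gamma=\gamma_i$. Define
$$\zeta(z)=\frac{Z_i(w\circ z)}{\beta^{d-i}\Psi_{i-1}(w)},\qquad\ell(z)=\frac{F_i[w\circ z](x_{>i})}{F_{i-1}[w](x_{\ge i})},\qquad g(t)=\ell(\gamma(t)).$$
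The functional $\ell$ is linear and $g(x_i)=1$. By (3.1), we must show that $\int\zeta(\gamma(t))\,d\mu(t)\ge\beta$.

For $z\ne0$, the induction hypothesis and $\|w\circ z\|_\infty\le\|w\|_\infty\|z\|_\infty$ give
$$\zeta(z)\ge\Big(\frac{|\ell(z)|}{\|z\|_\infty}\Big)^q,\qquad\text{and}\qquad\zeta(z)\ge D\Big(\frac{|\ell(z)|}{\|z\|_\infty}\Big)^q\ \text{ if }z\text{ has a zero entry.} \tag{E.1}$$
For adjacent grid points $t,t'$ we have $\|\gamma(t)-\gamma(t')\|_\infty\le L/N$. Apply (E.1) and (3.2) to this difference, and sum over the unordered adjacent pairs. This gives
$$\sum_{t\sim t'}\Big(\frac NL|g(t)-g(t')|\Big)^q\le2\sum_{t\in\Gamma}\zeta(\gamma(t)). \tag{E.2}$$

**Part (a).** By (E.1), $|g(t)|\le\zeta(\gamma(t))$. With (E.2),
$$1=g(x_i)\le\min_\Gamma|g|+\sum_{t\sim t'}|g(t)-g(t')|\le(1+2L)\int\zeta(\gamma(t))\,d\mathsf U(t).$$

**Part (b).** We may assume that $\int\zeta(\gamma(t))\,d\mu(t)<1$. Then $\sum_t\zeta(\gamma(t))<N/\nu$.

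Put $\Lambda=2L^2/(\nu\theta)^2$, so that $D=2\cdot4^q\Lambda$. Call $t\in\Gamma$ *light* if $\zeta(\gamma(t))<\Lambda$. Fewer than $N/(\nu\Lambda)\le N$ points fail to be light. Hence some light point $t_0$ lies within $N/(\nu\Lambda)$ grid steps of $x_i$. Hölder's inequality and (E.2) give
$$|g(t_0)-1|\le\frac LN\Big(\frac N{\nu\Lambda}\Big)^{1-1/q}\Big(\frac{2N}\nu\Big)^{1/q}\le\frac L\nu\sqrt{\frac2\Lambda}=\theta.$$

We claim that $\gamma(t)$ is a multiple of $\gamma(t_0)$ for every light $t$. Let
$$u=\gamma(t)-\frac{g(t)}{g(t_0)}\gamma(t_0),$$
so that $\ell(u)=0$. Suppose that $u\ne0$. Choose $l$ with $|u_l|=\|u\|_\infty$ and set
$$z=\gamma(t_0)-\frac{\varphi_{il}(t_0)}{u_l}\,u.$$
Then $z_l=0$, $\|z\|_\infty\le2$ and $\ell(z)=g(t_0)\ge\frac12$. By (E.1), $\zeta(z)\ge4^{-q}D=2\Lambda$. But $z\in\operatorname{span}(\gamma(t_0),\gamma(t))$, so (3.2) gives $\zeta(z)<2\Lambda$. This contradiction proves the claim.

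Choose $j$ with $|\varphi_{ij}(t_0)|=\|\gamma(t_0)\|_\infty=:a$. We have $a>0$ because $g(t_0)\ne0$. Suppose that $\varphi_{ij}(t)\ne0$. If $t$ is light, then $\gamma(t)$ is a nonzero multiple of $\gamma(t_0)$, and $\zeta(\gamma(t))=\zeta(\gamma(t_0))$. If $t$ is not light, then $\zeta(\gamma(t))\ge\Lambda>\zeta(\gamma(t_0))$. Consequently,
$$\int\zeta(\gamma(t))\,d\mu(t)\ge\mu(\varphi_{ij}\ne0)\,\zeta(\gamma(t_0))\ge\beta_0a^q\Big(\frac{1-\theta}a\Big)^q=\beta.\qquad∎$$

## Appendix F. Proof of Theorem 1

### Part (a)

Choose
$$N=\Big\lceil\frac{2dRL}\varepsilon\Big\rceil,\qquad\eta=\Big(\frac\varepsilon{4dR^{1+1/p}}\Big)^{q_*},\qquad m=R\Big\lceil\frac{\log(dR/\delta)}\eta\Big\rceil.$$
Let $K_i=\{w\in\mathbb R^R:F_i[w]=0\text{ on }J_i\}$. This is a subspace, and it can only shrink as $J_i$ grows.

**The random columns.** For $i<d$, split the initial draws into $R$ equal batches. Suppose that before a batch the kernel contains some $w$ with $Z_i(w)>\eta$. Then the batch reduces the dimension of the kernel, except with probability at most $(1-\eta)^{m/R}\le\delta/(dR)$. After $R$ reductions the kernel is zero.

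By a union bound, with probability at least $1-\delta$ we have $Z_i(w)\le\eta$ for all $i$ and all $w\in K_i$. The case $i=d$ is automatic. On this event, Proposition 1 gives, throughout the run,
$$\|F_i[w]\|_\infty\le\eta^{1/q_*}R^{1/p}\|w\|_\infty\qquad(w\in K_i). \tag{F.1}$$

**A telescoping identity.** Within one pass through Step 2, define $u_0=\mathbf 1$ and, for $x\in\Gamma^i$,
$$u_i(x)=\sum_{b\in I_i}c_{i,b}(x)\gamma(b),\qquad\Delta_i(x)=u_{i-1}(x_{<i})\circ\gamma_i(x_i)-u_i(x).$$
Then $\|u_i(x)\|_\infty\le R$ and $\|\Delta_i(x)\|_\infty\le2R$.

On $J_i$, the function $F_i[u_{i-1}(x_{<i})\circ\gamma_i(x_i)]$ equals $P_i(x)$. If the test in Step 2(c) passes at level $i$, then $F_i[u_i(x)]$ also equals $P_i(x)$ on $J_i$. In that case $\Delta_i(x)\in K_i$ for all $x\in\Gamma^i$.

For every $x\in\Gamma^i$ and every suffix $y$, telescoping gives
$$f(x,y)-F_i[u_i(x)](y)=\sum_{l=1}^iF_l[\Delta_l(x_{\le l})](x_{l+1},\dots,x_i,y). \tag{F.2}$$

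**Number of queries.** Suppose that the test fails at level $i$ on the pair $(b,y)$. Applying (F.2) at level $i-1$ with the suffix $(b_i,y)$ gives
$$0\ne f(b,y)-P_i(b)(y)=\sum_{l=1}^{i-1}F_l[\Delta_l(b_{\le l})](b_{l+1},\dots,b_i,y).$$
Some summand is nonzero. The corresponding vector $\Delta_l(b_{\le l})$ belongs to $K_l$ before the repair, and does not belong to it afterwards. Thus every restart reduces $\sum_{1\le l<d}\dim K_l$.

There are therefore at most $dR$ passes, and $|J_i|\le m+dR$ at all times. The total number of queries is at most
$$d^2R^2(N+1)(m+dR)\le(dR/\varepsilon)^C\log(1/\delta).$$

**Error.** In the final pass every test succeeds. By (F.1) and (F.2) with $i=d$,
$$\max_{x\in\Gamma^d}|f(x)-P_d(x)|\le2dR^{1+1/p}\eta^{1/q_*}=\varepsilon/2.$$
By (2.1), rounding to the grid adds at most $dRL/N\le\varepsilon/2$.

### Part (b)

Take $N=\lceil\max\{C_0d^2,\,4dRL/\varepsilon\}\rceil$. We first find a probability measure $\mu$ on $\Gamma$ and a number $\eta\in(0,1]$ with
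$$\log(1/\eta)\le C\big(\log(R/\varepsilon)+Q\big),$$
such that $\mu^{\otimes d}(G\ne0)\ge\eta$ for every $G\in\mathcal F_{d,2R}$ with $\max_{\Gamma^d}|G|\ge\varepsilon/2$. In each case we apply Proposition 2 with rank $2R$.

- For $Q=d$, use Proposition 2(a).
- For $M\le r!$, use Lemma 3(b) and Proposition 2(b) with $\nu=1$, $q=2$ and $\theta=1/(2d)$. Then $(\beta_0(1-\theta)^q)^d\ge1/8$ and $\log D=O(\log(2d))$.
- For $M<2^rr!$, the case $k=d$ is covered by the first item. Otherwise $k=R+\log(1/\varepsilon)$. Use Lemma 3(c) with $\nu=k/(2d)$, and Proposition 2(b) with $\theta=\nu/q$. Then $(\beta_0(1-\theta)^q)^d\ge(1-\nu)^{3d}\ge e^{-3k}$. Both $q$ and $\log D$ are $O(\log(2d/k))$, so
  $$\log(1/\eta)\le3k+2R\log D+q\log(4R/\varepsilon)=O(k\log(ed/k)).$$

Next we count supports. By [16], any $s$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{sd+v}v\le(sd+1)^v$ zero patterns. The $N^d$ grid values of $G$ are polynomials of degree $d$ in the $2RdN$ grid values of its factors. Hence the sets $\{x\in\Gamma^d:G(x)\ne0\}$ number at most $e^H$, where $H=2RdN\log(dN^d+1)$.

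Draw $\lceil(H+1)/\eta\rceil$ independent points from $\mu^{\otimes d}$. With positive probability they meet every such set of measure at least $\eta$. Fix a sample $\mathcal X$ with this property. Its size satisfies the stated bound.

If $\hat f\in\mathcal F_{d,R}$ agrees with $f$ on $\mathcal X$, then $G=f-\hat f\in\mathcal F_{d,2R}$ vanishes on $\mathcal X$. Hence $\max_{\Gamma^d}|G|<\varepsilon/2$, and (2.1) gives $\|G\|_\infty\le\varepsilon/2+2dRL/N\le\varepsilon$. ∎

## Appendix G. Proof of Proposition 3

We use a standard observation. Suppose that a random $f\in\mathcal F_{d,R}$ always has $\|f\|_\infty>\varepsilon$, and that $\mathbb P(f(x)\ne0)\le\tau$ for every fixed $x$. Then
$$n^{\rm ran}\ge1/(3\tau). \tag{G.1}$$
To see this, fix the internal randomness of an algorithm with $n$ queries, and consider the points it selects when all answers are zero. With probability at least $1-n\tau$, the function $f$ vanishes at all of them. The algorithm then returns the same output for $f$ and $-f$, and this output is wrong for at least one of the two. Its average success probability is thus at most $(1+n\tau)/2$, which proves (G.1).

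Below, $\tilde x_i$ equals $x_i$ or $1-x_i$ according to independent fair coins.

### Part (a)

Fix a nonzero smooth $\psi\in\mathcal W$ with compact support in $(0,1)$, extended by zero. Let $f(x)=Rm^{-r}\psi(mx_1-l)$, with $l$ uniform on $\{0,\dots,m-1\}$. Then $f\in\mathcal F_{d,R}$, and (G.1) applies with $\tau=1/m$ whenever $Rm^{-r}\|\psi\|_\infty>\varepsilon$. For sufficiently small $\varepsilon_0$, this gives
$$n^{\rm ran}\ge(R/\varepsilon)^{1/(2r)}.$$

It remains to show that $n^{\rm ran}>d/2$. Let $c_0=\min\{1,M\}$. For $\alpha\in[0,c_0]^d$, the function $f_\alpha(x)=e^{-\langle\alpha,x\rangle}$ belongs to $\mathcal F_{d,1}$. Each query reveals one linear measurement of $\alpha$. Evaluating a successful output at the unit vectors gives an estimate $\hat\alpha$ with $\|\hat\alpha-\alpha\|_\infty\le\lambda:=e\varepsilon<1$.

Fix a deterministic procedure with $n\le d/2$ adaptive linear measurements. First let $\alpha$ be standard Gaussian. Given the answers, its component orthogonal to the measured directions is standard Gaussian in dimension at least $d/2$. By Markov's inequality,
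$$\mathbb P\big(\|\hat\alpha-\alpha\|_2\le\lambda\sqrt d\big)\le e^{d/2}\,\mathbb E\,e^{-\|\hat\alpha-\alpha\|_2^2/(2\lambda^2)}\le(e\lambda)^{d/2}.$$
The uniform density on $[0,c_0]^d$ is at most $(2\pi e/c_0^2)^{d/2}$ times the Gaussian density. Under the uniform prior, the success probability is therefore at most $(2\pi e^2\lambda/c_0^2)^{d/2}$. This is less than $2/3$ for small $\varepsilon_0$. Averaging over the internal randomness gives $n^{\rm ran}>d/2$, and the two bounds together prove (a).

### Part (b)

Since $M>r!$, there is $a\in(0,\frac12)$ with $r!(1-a)^{-r}\le M$. Define
$$u(t)=\Big(\frac{(t-a)_+}{1-a}\Big)^r,\qquad\psi(t)=\Big(\frac{(t-1+a)_+}a\Big)^r,\qquad b_0=a^r.$$
Then $u(1)=\psi(1)=1$. The functions $u$, $b_0\psi$ and $1-b+b\psi$, for $0\le b\le b_0$, all belong to $\mathcal W$.

**Step 1: a threshold function of low rank.** We show that there is an integer $\kappa=\kappa(r,M)\ge1$ with the following property. For every $m\ge1$ and $K=\kappa m$, some $G\in\mathcal F_{K,m+1}$ satisfies $G(\mathbf 1)\ge\frac12$ and
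$$G(y)=0\quad\text{unless at least }m\text{ coordinates of }y\text{ exceed }1-a. \tag{G.2}$$
The construction combines Ben-Or's interpolation formula for elementary symmetric polynomials (see [12]) with an estimate for incomplete polynomials in the manner of [11].

Let $\mathcal P=\operatorname{span}\{b^s(1-b)^{K-s}:0\le s<m\}\subset C[0,b_0]$. Put $z_0=b_0/(1-b_0)$, and choose $\kappa$ so that
$$\Big(\frac{1+z_0}{1+z_0/2}\Big)^\kappa\ge6.$$
With $z=b/(1-b)$, each member of $\mathcal P$ has the form $P(z)(1+z)^{-K}$, where $\deg P<m$. Suppose that such a member is uniformly within $\frac12$ of the constant $1$. Then
$$|P|\le\tfrac32(1+z_0/2)^K\ \text{ on }[0,z_0/2],\qquad P(z_0)\ge\tfrac12(1+z_0)^K.$$
The extremal property of the Chebyshev polynomial $T_{m-1}$ gives $|P(z_0)|\le T_{m-1}(3)\max_{[0,z_0/2]}|P|$, and $T_{m-1}(3)\le6^{m-1}$. These inequalities imply $6^m\le3\cdot6^{m-1}$, a contradiction. Hence $\operatorname{dist}(1,\mathcal P)\ge\frac12$.

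The uniform distance to an $m$-dimensional subspace of real continuous functions is attained by an annihilating functional of norm one that is supported on at most $m+1$ points [6, Chapter 3]. Thus there are $b_1,\dots,b_{m+1}\in[0,b_0]$ and coefficients $c_1,\dots,c_{m+1}$ with
$$\sum_j|c_j|=1,\qquad\sum_jc_j\ge\tfrac12,\qquad\sum_jc_jb_j^s(1-b_j)^{K-s}=0\quad(0\le s<m).$$
Set
$$G(y)=\sum_{j=1}^{m+1}c_j\prod_{i=1}^K\big(1-b_j+b_j\psi(y_i)\big).$$
Absorbing each $c_j$ into one factor shows that $G\in\mathcal F_{K,m+1}$. Also $G(\mathbf 1)=\sum_jc_j\ge\frac12$. When the products are expanded, every monomial in fewer than $m$ of the values $\psi(y_i)$ has coefficient zero. This proves (G.2).

There is also a rank-one choice: $K=m$ and $G(y)=\prod_{i\le m}b_0\psi(y_i)$. It satisfies (G.2) with $G(\mathbf 1)=b_0^m$.

Take $\varepsilon_0\le1/3$. The first choice has rank at most $R$ if $m\le R-1$. The second has $G(\mathbf 1)>\varepsilon$ if $m<\log(1/\varepsilon)/\log(1/b_0)$. Hence there is $c'>0$ such that, for every integer $1\le m\le c'(R+\log(1/\varepsilon))$, some $G$ of rank at most $R$ in $K\le\kappa m$ variables satisfies (G.2) and $G(\mathbf 1)>\varepsilon$.

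**Step 2: hiding the threshold function.** Suppose also that $\kappa m\le d$. Let $\mathcal T$ be a uniformly random $K$-element subset of $\{1,\dots,d\}$, independent of the reflections. Put
$$f(x)=G(\tilde x_{\mathcal T})\prod_{i\notin\mathcal T}u(\tilde x_i).$$
Then $f\in\mathcal F_{d,R}$ and $\|f\|_\infty>\varepsilon$.

Fix $x$, and let $E=\{i:x_i\notin[a,1-a]\}$ and $s=|E|$. By (G.2), $f(x)\ne0$ requires $|E\cap\mathcal T|\ge m$. This has probability at most $\binom sm(K/d)^m$. Given $\mathcal T$, each $i\in E\setminus\mathcal T$ has $u(\tilde x_i)=0$ with probability $\frac12$, independently. Therefore
$$\mathbb P(f(x)\ne0)\le\binom sm\Big(\frac Kd\Big)^m2^{K-s}\le\Big(\frac{2^\kappa\kappa m}d\Big)^m.$$

Let $c''=\min\{c',(e2^\kappa\kappa)^{-1}\}$ and $m=\lfloor c''k\rfloor$. If $m\ge1$, then (G.1) gives
$$\log(3n^{\rm ran})\ge m\log(ed/k)\ge\tfrac12c''k\log(ed/k).$$
Part (a) shows that $n^{\rm ran}\ge2$, so the factor $3$ affects only the constant. If $m=0$, then $k<1/c''$, and the desired bound follows from part (a).

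### Part (c)

The function $f(x)=\prod_i(2\tilde x_i-1)_+^r$ belongs to $\mathcal F_{d,1}$ when $M\ge2^rr!$. It has norm $1$, and it is nonzero at any fixed point with probability at most $2^{-d}$. By (G.1), $n^{\rm ran}\ge2^d/3$. Together with $n^{\rm ran}\ge2$, this proves (c). ∎
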